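# Topology-Independent Consensus Is Convex Optimization: A Converse for Zero-Gradient-Sum Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-gradient-sum (ZGS) algorithms turn convex optimization problems into consensus protocols. This paper proves a converse. We consider nonlinear continuous-time protocols, with heterogeneous nodes and auxiliary states, that agree on the same smooth function of the initial data under every periodic, jointly connected, undirected topology. No objective function, conservation law, passivity property, or Lyapunov function is assumed. If every node influences the outcome and the vector problem is irreducible, then in suitable coordinates the outcome minimizes a sum of convex functions and the gradient sum is conserved. Without auxiliary states, the ZGS Lyapunov function is also nonincreasing. A nonsmooth version holds without irreducibility when the overshoot is bounded independently of the network size. We deduce that the ZGS design conditions, in non-strict form, are necessary. We also show that, in contrast to minimization, strongly convex-concave saddle-point problems cannot be solved by any such protocol with bounded overshoot, however large its finite state dimension.

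## 1 Introduction

This paper asks what a consensus protocol can compute over a network that it does not control. Each of $N$ nodes holds private data and interacts with its current neighbors. All the nodes must approach a common value that depends on the data but not on how the links come and go. The average is the basic example of such a value. A much larger class is

$$y^*=\operatorname*{arg\,min}_y\sum_{i=1}^NF_i(y),\tag{1}$$

where $F_i$ is a convex function determined by the data of node $i$. We show that, under the conditions of Section 3 and up to a change of coordinates, there are no others.

Earlier work falls into two groups. The first studies given protocols or functions. It includes convergence theorems for switching topologies [2, 3] and conditions for reaching consensus on a prescribed function [4, 5]. It also includes results that attach convex programs or convex Lyapunov functions to networks already assumed to be passive, cyclically monotone, or linear [6–8]. The second group studies limitations. It delimits what anonymous finite-state nodes can compute [9, 10], and it constrains optimization algorithms of a prescribed form [11, 12]. To our knowledge, neither group derives a convex objective from topology-independent convergence.

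In [1], Lu and Tang introduced ZGS algorithms, which solve (1) by conserving the sum of the local gradients while decreasing a sum of Bregman divergences. They observed that several consensus protocols are special cases, and proposed convex optimization as a natural generalization of consensus. Their design conditions are sufficient ones.

In this paper, we show that this generalization is forced. Theorem 1 recovers the coordinates, the convex functions, and the Lyapunov function of [1] from an irreducible protocol. Corollary 1 shows that protocols which solve all smooth strongly convex problems have this structure in their original coordinates. Theorem 2 treats reducible protocols with bounded overshoot, and Theorem 3 separates minimization from min-max problems. The central step shows that, if no additive Lyapunov function exists, then a finite network can regenerate its own disagreement and has an exact periodic orbit.

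Several ideas are borrowed. Lemma 1 is a heterogeneous vector analogue of the Kolmogorov–Nagumo theorem on means [13]. Deriving an entropy from the impossibility of perpetual motion is classical in thermodynamics; see [14, 15], the first of which uses the Hahn–Banach theorem. Our separation step is a version of Tarski's theorem on invariant measures [16]. The links between entropies and symmetrizers, and between invariant regions and eigenvectors, come from [17, 18]. Section 7 uses a relation akin to Osband's principle in statistics [19].

## 2 Preliminaries

Throughout, *smooth* means $C^\infty$, $D$ denotes a Jacobian, and $S>0$ means that $S$ is symmetric and positive definite. Besides the Brouwer degree and Rademacher's theorem, we use three standard facts.

**(F1)** A midpoint convex function on an open convex subset of $\mathbb R^n$ that is bounded above on a nonempty open set is convex and locally Lipschitz [20].

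**(F2)** The distributional Hessian of a convex function is a positive semidefinite matrix of Radon measures [21].

**(F3)** Let $E$ be a vector space over $\mathbb Q$ and $\mathcal P\subset E$ a convex cone. Let $\rho:E\to\mathbb R$ be sublinear and nonnegative on $\mathcal P$. Then some additive $W:E\to\mathbb R$ satisfies $W\le\rho$ on $E$ and $W\ge0$ on $\mathcal P$. This is the Hahn–Banach theorem applied to $e\mapsto\inf_{c\in\mathcal P}\rho(e+c)$.

## 3 Problem Formulation

A network has $N\ge1$ nodes. Node $i$ has a *type* $\theta_i$ in an arbitrary set $\mathcal T$. The type represents private data, such as an entire cost function. The node also has a state $\xi_i=(x_i,w_i)\in\mathbb R^n\times\mathbb R^k$, with $k\ge0$. The nodes are to agree on the $x_i$, while the auxiliary variables $w_i$, such as velocities or gradient trackers, are to die out. A state $(x,0)$ is *at rest* and is identified with $x$.

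A *schedule* is a piecewise constant undirected graph on the nodes, with finitely many switches in each bounded interval and neighbor sets $\mathcal N_i(t)$. It is *admissible* if it is periodic and its union over a period is connected. A *protocol* is a rule

$$\dot\xi_i=\varphi\big(\theta_i,\xi_i;\{(\theta_j,\xi_j)\}_{j\in\mathcal N_i(t)}\big),\tag{2}$$

whose last argument is a multiset. The rule is locally Lipschitz in the states and may depend on the types in any way.

**Definition 1.** The protocol *computes* $\Phi$ if, for every $N$, every $\boldsymbol\theta\in\mathcal T^N$, and every admissible schedule, all solutions exist for $t\ge0$ and

$$\lim_{t\to\infty}\xi_i(t)=\big(\Phi_{\boldsymbol\theta}(\boldsymbol\xi(0)),0\big),\quad\forall i,\tag{3}$$

uniformly for $\boldsymbol\xi(0)$ in compact sets.

We omit the subscript of $\Phi$ when the types are clear. For one node, $\Phi_\theta(\xi)$ is the state at which it comes to rest in isolation.

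**Assumption 1.** The protocol computes $\Phi$, each $\Phi_{\boldsymbol\theta}$ is smooth, and $\Phi_{\boldsymbol\theta}(p,\dots,p)=p$ for all $p\in\mathbb R^n$. The two-node *influence matrices* $A_{\theta\eta}(p)=D_x\Phi_{\theta\eta}(x,p)|_{x=p}$ are nonsingular.

The last requirement excludes nodes that merely follow others. Each of our theorems uses one further property.

**Definition 2.** The protocol is *irreducible* if $n\ge2$ and, for each $p$, the matrices $A_{\theta\eta}(p)$, $\theta,\eta\in\mathcal T$, have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

**Definition 3.** The protocol has *bounded overshoot* if there is a constant $C\ge1$ such that

$$\sum_i\|x_i(t)-p\|^2\le C\sum_i\|x_i(0)-p\|^2,\quad\forall t\ge0,\tag{4}$$

for all $p$, all networks, all admissible schedules, and all initial states at rest. The overshoot is *locally bounded* if the same holds with two relaxations. First, $C$ may depend on $p$ and on the finite set of types present. Second, the initial state may be restricted to a neighborhood of $(p,\dots,p)$ that depends on $\boldsymbol\theta$.

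**Example 1.** Let the types be smooth strongly convex functions $f_i$, let $k=0$, and consider the ZGS algorithm [1]

$$\dot x_i=(\nabla^2f_i(x_i))^{-1}\sum_{j\in\mathcal N_i(t)}(x_j-x_i).\tag{5}$$

It conserves $\sum_i\nabla f_i(x_i)$. For every $p$, the radially unbounded function

$$V_p=\sum_i\big[f_i(p)-f_i(x_i)-\nabla f_i(x_i)^\top(p-x_i)\big]\tag{6}$$

has derivative $-\sum\|x_i-x_j\|^2$, summed over the current links. It therefore drops strictly over a period unless all nodes agree.

By LaSalle's principle for the period map and Dini's theorem, (5) computes (1) with $F_i(y)=f_i(y)-\nabla f_i(x_i(0))^\top y$. Assumption 1 holds, with $A_{fg}=(\nabla^2f+\nabla^2g)^{-1}\nabla^2f$. By (6), the overshoot is locally bounded. If all Hessians lie between $aI$ and $bI$, with $a>0$, then (4) holds with $C=b/a$. ∎

General ZGS algorithms are defined in [1] by the conditions

$$\sum_i\nabla^2f_i(x_i)\dot x_i=0,\qquad\sum_ix_i^\top\nabla^2f_i(x_i)\dot x_i\le0,\qquad\sum_i\nabla f_i(x_i(0))=0,\tag{7}$$

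with strict inequality on a connected graph unless the nodes agree. Our goal is to derive (1) and the non-strict conditions (7) from Definition 1.

## 4 Conservation Laws

In this section, we show that Assumption 1 forces an additive conservation law. Every finite sequence of graphs begins an admissible schedule, and time shifts of admissible schedules are admissible. Hence $\Phi$ is constant along solutions under every schedule.

An *operation* runs (2) on a fixed graph for a duration $\tau\in(0,\infty]$ and then isolates every node for an infinite time. By Definition 1, applied to each connected component, an operation is a continuous map that preserves $\Phi$ and leaves all nodes at rest. Replacing each infinite time by $T$ gives a true flow map. As $T\to\infty$, this map converges to the operation, locally uniformly in the state and in a finite duration $\tau$. The same holds for finite compositions.

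To *merge* a group of nodes is to apply the operation with $\tau=\infty$ and the complete graph on that group. Outside nodes that are at rest are left unchanged.

**Lemma 1.** *Under Assumption 1, there are smooth maps $h_\theta:\mathbb R^{n+k}\to\mathbb R^n$, with $h_\theta(\xi)=h_\theta(\Phi_\theta(\xi))$, such that on every network*

$$\sum_ih_{\theta_i}(\xi_i)=\sum_ih_{\theta_i}(\Phi(\boldsymbol\xi)).\tag{8}$$

*In particular, the left side is conserved. On states at rest, $h_\theta$ is a diffeomorphism onto an open convex set $Z_\theta$, and $p\mapsto\sum_ih_{\theta_i}(p)$ is an injective local diffeomorphism.*

*Proof.* Isolating all nodes preserves $\Phi$, so it suffices to treat states at rest. Fix a reference type, denoted by $0$, and write $D_i$ for the Jacobian in $x_i$.

*Step 1: the Jacobians.* For $x$ near $y$, let $R_{\theta\eta}(x,y)=(D_2\Phi_{\theta\eta})^{-1}D_1\Phi_{\theta\eta}$, evaluated at $(x,y)$. Merging nodes $i$ and $j$ shows that $\Phi$ depends on $x_i,x_j$ only through $\Phi_{\theta_i\theta_j}(x_i,x_j)$. Thus

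$$D_i\Phi=D_j\Phi\,R_{\theta_i\theta_j}(x_i,x_j)\tag{9}$$

whenever $x_i$ is near $x_j$, wherever the other nodes are. At $(p,\dots,p)$, the matrices $D_i\Phi$ therefore have the same range. They sum to $I$, so they are nonsingular. Applying (9) to three nearby nodes gives

$$R_{\theta\zeta}(x,z)=R_{\eta\zeta}(y,z)R_{\theta\eta}(x,y).\tag{10}$$

Consider invertible matrix functions $H$ with $H(x)=H(y)R_{00}(x,y)$ for $x$ near $y$. By (10), $R_{00}(\cdot,p)$ is one near $p$. Any two differ locally by a constant left factor. Since $\mathbb R^n$ is simply connected, continuation along paths gives a global one, $H_0$.

Put $H_\theta(x)=H_0(x)R_{\theta0}(x,x)$. Then (10) yields $H_\theta(x)=H_\eta(y)R_{\theta\eta}(x,y)$, so

$$D_i\Phi\,H_{\theta_i}(x_i)^{-1}=D_j\Phi\,H_{\theta_j}(x_j)^{-1}\quad\text{for }x_i\text{ near }x_j.\tag{11}$$

*Step 2: integrability.* Let $U,U'$ be columns of $H_\theta^{-1}$, and take three nearby nodes of type $\theta$. By (11), the vector fields $(U(x_1),-U(x_2),0)$ and $(U'(x_1),0,-U'(x_3))$ annihilate $\Phi$. So does their bracket $([U,U'](x_1),0,0)$. Since $D_1\Phi$ is nonsingular, $[U,U']=0$. The rows of $H_\theta$ are therefore closed 1-forms, and $H_\theta=Dh_\theta$ for a smooth $h_\theta$ on $\mathbb R^n$.

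*Step 3: conservation.* Fix $\mathbf x$, let $q=\Phi(\mathbf x)$, and take a closed ball $K$ about the origin containing $q$ and all $x_i$. Choose $\varepsilon>0$ so that (11) holds for points of $K$ at distance at most $\varepsilon$, for type $0$ and the types present.

Call a network state in $K$ *chained* if joining nodes at distance at most $\varepsilon$ gives a connected graph. At such a state, all the matrices in (11) coincide. Hence $\Phi$ is constant along every smooth path of chained states on which $\sum_ih_{\theta_i}$ is constant.

Adjoin type-0 nodes forming a finite $\varepsilon/2$-net of $K$, and call the resulting state $\mathbf y$. Then adjoin $m$ further type-0 nodes at the origin. For large $m$, the implicit function theorem gives $p=O(1/m)$ with

$$\sum_ih_{\theta_i}(p)+mh_0(p)=\sum_ih_{\theta_i}(y_i)+mh_0(0).\tag{12}$$

Contract all $y_i$ linearly to $p$, moving the last $m$ nodes together so that the total stays constant. Those $m$ nodes remain within $O(1/m)$ of the origin and end at $p$. The path is chained, so $\Phi$ equals $p$ on the enlarged network.

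Repeat this with every original $x_i$ replaced by $q$. The replacement is a merge, so it gives the same $p$. Comparing the two instances of (12) proves (8). Differentiating (8) at an agreement state gives $H_{\theta_1}=(\sum_iH_{\theta_i})D_1\Phi$, so $\sum_iH_{\theta_i}$ is nonsingular.

*Step 4: injectivity.* Let all nodes have type $\theta$, and suppose $h_\theta(x)=h_\theta(y)$. Let $q(s)$ result from merging one node at $x+s(y-x)$ with $m$ nodes at $x$. Then $q(0)=x$ and $h_\theta(q(s))=h_\theta(x)+O(1/m)$, uniformly for $s\in[0,1]$. For large $m$, continuity keeps $q(s)$ in a ball on which $h_\theta$ is injective, so $q(1)=x$.

Thus $m$ nodes at $x$ can convert nodes at $y$ to $x$ one at a time, and vice versa. On a network with $m$ nodes at each point, $\Phi$ equals both $x$ and $y$. Hence $x=y$.

The open set $Z_\theta=h_\theta(\mathbb R^n)$ is closed under midpoints by (8), so it is convex. In the coordinates $z_i=h_{\theta_i}(x_i)$, each set $\{\sum_iz_i=c\}$ is therefore connected. By (8) and the nonsingularity of $\sum_iH_{\theta_i}$, $\Phi$ is locally constant on this set. The set thus contains at most one agreement state. ∎

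In particular,

$$A_{\theta\eta}=(H_\theta+H_\eta)^{-1}H_\theta.\tag{13}$$

## 5 Necessity of Zero-Gradient-Sum Algorithms

In this section, we show that one change of coordinates turns all the $h_\theta$ into gradients of convex functions. In the proofs, we use $h_0(x)$ as the coordinate of a state at rest. These states then form an open convex set $X$ on which $h_0$ is the identity, and merging type-0 nodes produces their arithmetic mean.

A *configuration* is a finite multiset of pairs $(\theta,x)\in\mathcal T\times X$. We write unions additively, and write $\mathbf x\to\mathbf y$ if finitely many operations take $\mathbf x$ to $\mathbf y$. This relation is reflexive, transitive, and compatible with addition. By Lemma 1,

$$(\theta,x)+\big(0,\;y+h_\theta(y)-h_\theta(x)\big)\to(\theta,y)+(0,y)\tag{14}$$

whenever the second state lies in $X$. Given functions $W_\theta:X\to\mathbb R$, put $W(\mathbf x)=\sum_iW_{\theta_i}(x_i)$. The next lemma explains why we seek such a function that never increases.

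**Lemma 2.** *Suppose $W$ does not increase under two-node merges, and $W_0$ is bounded above on a nonempty open set. Then each $W_\theta$ is locally Lipschitz, $s_\theta=W_\theta\circ h_\theta^{-1}$ is convex, and*

$$\nabla W_\theta=H_\theta^\top\nabla W_0\quad\text{almost everywhere}.\tag{15}$$

*Proof.* Merging two nodes of type $\theta$ shows that $s_\theta$ is midpoint convex. By (F1), $W_0$ is locally Lipschitz. For nearby $x,y$, (14) gives

$$W_\theta(y)+W_0(y)\le W_\theta(x)+W_0\big(y+h_\theta(y)-h_\theta(x)\big).$$

Together with the same inequality for $x$ and $y$ exchanged, this shows that $W_\theta$ is locally Lipschitz. Hence $s_\theta$ is convex. The right side has a local minimum at $x=y$, which gives (15) wherever $W_\theta$ and $W_0$ are differentiable. ∎

To construct $W$, fix a configuration $\mathbf a$ of $n+1$ type-0 nodes at affinely independent points $a_0,\dots,a_n\in X$, with barycenter $p$. We regard $\mathbf a$ as a unit of fuel and nodes at $p$ as free.

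Write $\mathbf x\succeq\mathbf y$ if $\mathbf x+\mathbf p\to\mathbf y+\mathbf g$ for some configuration $\mathbf p$ of nodes at $p$, of any types, and some leftover configuration $\mathbf g$. This relation is also reflexive, transitive, and compatible with addition. Call $\mathbf y$ *preparable* if $m\mathbf a\succeq\mathbf y$ for some integer $m\ge0$.

**Lemma 3.** *Suppose the protocol is irreducible. Then every configuration is preparable. Moreover, each $(0,y)$ has a* regular *preparation: the prepared state is a $C^1$ local diffeomorphism of $n$ finite durations, each belonging to an operation that links a node at some $a_l$ to a node at $p$.*

*Proof.* Let $\mathcal R_\theta$ be the set of $y$ for which $(\theta,y)$ is preparable. The set $\mathcal R_0$ is closed under rational convex combinations. Its closure is therefore convex, with interior $\mathcal C\subset X$ containing $p$, and $\mathcal R_0\subset\overline{\mathcal C}$.

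For $l=1,\dots,n$, link the node at $a_l$ to a type-0 node at $p$ for time $\tau_l$. Let $\gamma_l(\tau_l)$ be the state at which it then comes to rest. The curve $\gamma_l$ is $C^1$ and runs from $a_l$ to $(a_l+p)/2$. By multilinearity,

$$\int_{[0,T]^n}\det[\gamma_1'(\tau_1),\dots,\gamma_n'(\tau_n)]\,d\tau\ \longrightarrow\ 2^{-n}\det[p-a_1,\dots,p-a_n]\ne0$$

as $T\to\infty$. Hence $b(\tau)=\frac1n\sum_l\gamma_l(\tau_l)$ maps some open set of positive durations diffeomorphically onto an open set $\mathcal O$. Merging the $n$ nodes shows that $\mathbf a\succeq(0,b)$ for all $b\in\mathcal O$.

Let $y\in\mathcal C$ and $b^0\in\mathcal O$. For a large integer $j$, the point $(jy-b^0)/(j-1)$ lies in $\mathcal C$. Choose $r\in\mathcal R_0$ so close to it that $b=jy-(j-1)r\in\mathcal O$. Merging one node at $b$ with $j-1$ nodes at $r$ prepares $y$ regularly. Thus $\mathcal C\subset\mathcal R_0$.

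By (14), every point of $\mathcal C$ has a neighborhood that is either contained in $\mathcal R_\theta$ or disjoint from it. Since $p\in\mathcal R_\theta$, we get $\mathcal C\subset\mathcal R_\theta$. Consequently, $\Phi_{\theta0}(\mathcal C\times\mathcal C)\subset\overline{\mathcal C}$.

It remains to show that $\mathcal C=X$. If not, choose $c\in\mathcal C$ so close to a point of $X\cap\partial\mathcal C$ that a nearest boundary point $q$ lies in $X$. Put $\nu=q-c$. The open ball about $c$ of radius $\|\nu\|$ lies in $\mathcal C$, so $\overline{\mathcal C}\subset\{x:\nu^\top(x-q)\le0\}$.

If $\nu^\top v<0$, then $q+\varepsilon v\in\mathcal C$ for small $\varepsilon>0$. By continuity, $\Phi_{\theta0}(q+\varepsilon v,q)\in\overline{\mathcal C}$. Differentiating gives $\nu^\top A_{\theta0}(q)v\le0$. Hence the hyperplane $\nu^\perp$ is invariant under $A_{\theta0}(q)=I-(I+H_\theta(q))^{-1}$, and so under $H_\theta(q)$, for every $\theta$. By (13), this contradicts irreducibility. ∎

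The next lemma says that fuel cannot multiply. It is where convergence under periodic switching is decisive.

**Lemma 4.** *If the protocol is irreducible, then $m\mathbf a\succeq(m+1)\mathbf a$ holds for no $m\ge1$.*

*Proof.* Suppose it holds. Then $m\mathbf a\succeq m'\mathbf a$ for every $m'$. Let $\ell=m(n+1)$. Start from $\boldsymbol\xi^0=m\mathbf a+\mathbf p$, with a sufficient nonempty supply $\mathbf p$ and the fuel at nodes $1,\dots,\ell$. Perform three stages:

1. Produce sufficiently many copies of $\mathbf a$.
2. Using disjoint groups of nodes, regularly prepare each of the $\ell$ states in $m\mathbf a$.
3. Merge all nodes other than the $\ell$ prepared ones.

Let $\tau\in\mathbb R^{n\ell}$ list the adjustable durations in stage 2, with nominal value $\tau^0$. Finish by relabeling the nodes with a type-preserving permutation $\sigma$ that puts the prepared nodes in the places of the original fuel. Call the resulting map $\Pi_\infty(\boldsymbol\xi,\tau)$. Let $\Pi_T$ be the same map with all infinite times replaced by $T$, so that $\Pi_T\to\Pi_\infty$ locally uniformly.

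These maps preserve the level set of $\sum_ih_{\theta_i}$ through $\boldsymbol\xi^0$. Near $\boldsymbol\xi^0$, this level set has coordinates $(\alpha,v)$. Here $\alpha$ lists the differences $h_{\theta_i}(\xi_i)-h_{\theta_i}(\xi_i^0)$ for $i\le\ell$. The vector $v$ lists the same differences for $\ell<i<N$, together with all $w_i$.

In an output of $\Pi_\infty$, all nodes are at rest and nodes $\ell+1,\dots,N$ agree. If that output lies on the level set and has $\alpha=0$, Lemma 1 forces it to equal $\boldsymbol\xi^0$. In particular, $\Pi_\infty(\boldsymbol\xi^0,\tau^0)=\boldsymbol\xi^0$.

For $(\tau,v)$ near $(\tau^0,0)$ and large $T\le\infty$, let $(\alpha_T(\tau,v),v_T(\tau,v))$ be the coordinates of $\Pi_T((0,v),\tau)$. We have just seen that $\alpha_\infty=0$ implies $v_\infty=0$. By regularity, $\alpha_\infty(\cdot,0)$ is a local diffeomorphism vanishing at $\tau^0$. Hence, on every sufficiently small closed ball about $(\tau^0,0)$, the homotopy

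$$(\tau,v)\mapsto\big(\alpha_\infty(\tau,sv),\;v-s\,v_\infty(\tau,sv)\big),\qquad s\in[0,1],$$

vanishes only at the center. Its degree is $\pm1$ at $s=0$, and therefore at $s=1$. It follows that $(\alpha_T,v-v_T)$ has a zero in that ball for all large $T$.

We have obtained a finite sequence of graphs, with finite durations, and a state that it maps exactly to a type-preserving permutation of itself. Repeat the sequence, permuting the graphs accordingly. After as many repetitions as the order of $\sigma$, both the state and the schedule repeat.

If the ball is small and $T$ is large, then at some time two linked nodes are close to the distinct states $a_l$ and $p$. On their component of the union graph, the schedule is admissible, but the solution is periodic and not in agreement. This contradicts (3). ∎

We can now prove the main result.

**Theorem 1.** *Suppose a protocol (2) satisfies Assumption 1 and is irreducible. Then there are a diffeomorphism $u$ of $\mathbb R^n$ onto an open set $\mathcal U\subset\mathbb R^n$, and convex functions $f_\theta:\mathbb R^n\to\mathbb R\cup\{\infty\}$ that are smooth with positive definite Hessians on $\mathcal U$, such that the following holds on every network. Put*

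$$y_i(t)=u\big(\Phi_{\theta_i}(\xi_i(t))\big),\qquad F_i(y)=f_{\theta_i}(y)-\nabla f_{\theta_i}(y_i(0))^\top y.$$

*Then, under every schedule:*

*(i) $\sum_i\nabla F_i(y_i(t))=0$ for all $t\ge0$;*

*(ii) $y^*=u(\Phi(\boldsymbol\xi(0)))$ is the unique minimizer of $\sum_iF_i$;*

*(iii) if $k=0$, then $y_i=u(x_i)$, and $\sum_i[F_i(y^*)-F_i(y_i)-\nabla F_i(y_i)^\top(y^*-y_i)]$ is nonincreasing.*

*Proof. Step 1: an additive Lyapunov function.* Let $E$ be the rational vector space with basis $\mathcal T\times X$. Let $\mathcal P$ be the cone of nonnegative rational multiples of differences $\mathbf x-\mathbf y$ with $\mathbf x\succeq\mathbf y$.

We claim that $-\mathbf a\notin\mathcal P$. Otherwise, $\mathbf x\succeq\mathbf x+j\mathbf a$ for some $\mathbf x$ and $j\ge1$. By Lemma 3, $m\mathbf a\succeq\mathbf x$ for some $m\ge1$. Iterating gives $m\mathbf a\succeq(m+1)\mathbf a$, contrary to Lemma 4.

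By this claim and Lemma 3, the function

$$\rho(e)=\inf\{r\in\mathbb Q:r\mathbf a-e\in\mathcal P\}$$

is finite, sublinear, and nonnegative on $\mathcal P$, with $\rho(\pm\mathbf a)=\pm1$. So (F3) provides an additive $W$ with $W(\mathbf a)=1$ and $W(\mathbf x)\ge W(\mathbf y)$ whenever $\mathbf x\succeq\mathbf y$.

In particular, $W_0(p)=0$, and $W_0\le1$ on $\mathcal O$. Thus Lemma 2 applies. The convex function $W_0$ is not affine, because its values at $a_0,\dots,a_n$ sum to $1$ while it vanishes at their barycenter.

*Step 2: smoothness.* By (F2), $\nabla^2W_0=\hat S\mu$, where $\mu$ is a nonzero positive measure and $\hat S$ is positive semidefinite with trace one. Define

$$\mathcal S(x)=\{S=S^\top:SH_\theta(x)=H_\theta(x)^\top S\ \text{ for all }\theta\}.$$

Differentiating (15) in distributions and using the symmetry of Hessians shows that $H_\theta^\top\nabla^2W_0$ is symmetric. A countable subfamily of the $H_\theta$ is dense for locally uniform convergence. Hence $\hat S(x)\in\mathcal S(x)$ for $\mu$-almost every $x$.

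The kernel of any $S\in\mathcal S(x)$ is invariant under all $H_\theta(x)$. By irreducibility, $S$ is zero or nonsingular. Let $x^0\in\operatorname{supp}\mu$. A limit of values of $\hat S$ gives a nonzero positive semidefinite $P^0\in\mathcal S(x^0)$, so $P^0>0$. Any $S\in\mathcal S(x^0)$ becomes singular after subtracting a suitable real multiple of $P^0$. Thus $\mathcal S(x^0)=\mathbb RP^0$.

Choose a maximal independent set among the scalar equations defining $\mathcal S(x^0)$. On a small ball about $x^0$, the same equations define a line spanned by a smooth $P(x)>0$ of trace one. There, $\nabla^2W_0=P\mu$, and so

$$\partial_c(P_{ab}\mu)=\partial_b(P_{ac}\mu).$$

Multiplying by $(P^{-1})_{ab}$ and summing over $a,b$ gives $(n-1)\partial_c\mu=\beta_c\mu$ for smooth functions $\beta_c$.

Since $n\ge2$, this equation raises the local Sobolev regularity of $\mu$ indefinitely, so $\mu$ has a smooth density. Along segments, the density solves a linear ordinary differential equation. It is not identically zero on the ball, so it is positive throughout. Thus $\operatorname{supp}\mu$ is both open and closed in $X$. We conclude that $W_0$ is smooth and $\nabla^2W_0>0$ on all of $X$.

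*Step 3: the objectives.* The map $u=\nabla W_0$ is a diffeomorphism from $X$ onto an open set $\mathcal U$. In the original coordinates, it is $\nabla W_0\circ h_0$. By (15), $W_\theta$ is smooth and $\nabla s_\theta(h_\theta(x))=u(x)$.

Define $f_\theta(y)=\sup_{z\in Z_\theta}(y^\top z-s_\theta(z))$. For $y=u(x)$, the supremum is attained at $h_\theta(x)$. Hence

$$f_\theta(u(x))=u(x)^\top h_\theta(x)-W_\theta(x),\qquad\nabla f_\theta(u(x))=h_\theta(x).\tag{16}$$

The Hessian of the convex function $f_\theta$ is $H_\theta(Du)^{-1}$, which is nonsingular and therefore positive definite. Statements (i) and (ii) follow from (8) and (16).

If $k=0$, every piece of a trajectory is a sequence of operations, so $W$ is nonincreasing along it. By (16) and (i), the function in (iii) differs from $W$ by a constant. ∎

When the protocol is meant to solve optimization problems, irreducibility is automatic and no change of coordinates is needed.

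**Corollary 1.** *Let $n\ge2$, and let $\mathcal T$ consist of all smooth strongly convex functions on $\mathbb R^n$. Suppose Assumption 1 holds and there are initial states $\chi_f$ such that $\Phi(\chi_{f_1},\dots,\chi_{f_N})$ always minimizes $\sum_if_i$. Then the conclusions of Theorem 1 hold with $u(x)=x$ and $f_\theta=\theta$. In particular, if $k=0$, the protocol with these initial states satisfies (7).*

*Proof.* We use the original coordinates. Let $g_f=h_f-h_f(\chi_f)$, and consider finite combinations of types. For nonnegative integer weights, (8) shows that $\sum\lambda_f\nabla f(p)=0$ implies $\sum\lambda_fg_f(p)=0$.

The implication extends to nonnegative real weights, because the critical point depends continuously on them. It extends to signed weights by adding, to both the positive and the negative part, a type that cancels their common gradient at $p$. Thus $g_f(p)=M(p)\nabla f(p)$ for a matrix $M(p)$. Adding linear functions to $f$ shows that $M$ is smooth.

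If $f$ has a critical point at $p$ with Hessian $K$, then $H_f(p)=M(p)K$, so $M(p)$ is nonsingular. For two such types with Hessians $K,K'$, (13) gives $A^{-1}-I=K^{-1}K'$. As $K'$ ranges over an open set of symmetric matrices, $K^{-1}K'v$ ranges over an open set for every $v\ne0$. The protocol is therefore irreducible.

Let $u$ and $\tilde f_f$ be supplied by Theorem 1, and let $\beta_a$ be the rows of $M^\top Du$, viewed as 1-forms. With $x_a$ denoting coordinates, (16) gives

$$d\big(\tilde f_f\circ u-h_f(\chi_f)^\top u\big)=\sum_a(\partial_af)\beta_a.$$

By linearity, the right side is closed for every polynomial $f$ of degree at most two. Taking $f=x_a$ gives $d\beta_a=0$. Taking $f=x_ax_b$ then gives $dx_a\wedge\beta_b+dx_b\wedge\beta_a=0$. Hence $\beta_a=c\,dx_a$ for a common function $c\ne0$, and $dc\wedge dx_a=0$ for all $a$. Since $n\ge2$, $c$ is constant.

Thus $\tilde f_f$ equals $c\,f\circ u^{-1}$ plus an affine function. Taking $f=\varepsilon\|x\|^2\pm x_a$ and letting $\varepsilon\to0$ shows that each component of $u^{-1}$ has zero Hessian. So $u$ is affine and $c>0$. Statements (i)–(iii) are unaffected by affine coordinate changes, common positive scaling, and adding affine functions to the $f_\theta$.

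For $k=0$, differentiating (i) and (iii) gives the first two conditions in (7). The case $N=1$ gives $\nabla f(\chi_f)=0$, and hence the third. ∎

Two examples show the roles of switching and of irreducibility.

**Example 2.** Identify $\mathbb R^2$ with $\mathbb C$, and take two types $c_i\in\{1,e^{\mathrm i\varepsilon}\}$ with $0<\varepsilon<\pi/2$. The protocol $c_i\dot x_i=\sum_{j\in\mathcal N_i}(x_j-x_i)$ converges to $\sum c_ix_i(0)/\sum c_i$ on every fixed connected graph. Indeed, its nonzero eigenvalues have the form $-v^*\mathcal Lv/\sum c_i|v_i|^2$, where $\mathcal L$ is the Laplacian, and so have negative real parts.

The influence matrix between the two types has nonreal eigenvalues, so any protocol computing this function would be irreducible. Theorem 1 would make that matrix similar to $(K+K')^{-1}K$ with $K,K'>0$, which is diagonalizable over $\mathbb R$. Hence no protocol with $n=2$ satisfying Assumption 1 computes this function on states at rest, whatever $k$ is. ∎

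**Example 3.** Let $H_\theta=\begin{pmatrix}1&\theta\\0&1\end{pmatrix}$ for $\theta\in\{0,1\}$, and let $H_{\theta_i}\dot x_i=\sum_{j\in\mathcal N_i(t)}(x_j-x_i)$. The second coordinates run linear consensus. The first coordinates run linear consensus with an exponentially vanishing input. The protocol thus computes $(\sum H_{\theta_i})^{-1}\sum H_{\theta_i}x_i(0)$ and satisfies Assumption 1. However, $A_{10}$ is not diagonalizable. Irreducibility cannot simply be omitted from Theorem 1. ∎

## 6 Protocols with Bounded Overshoot

In this section, we replace irreducibility by a bound on the overshoot and allow any $n\ge1$. The following lemma takes the place of Lemmas 3 and 4.

**Lemma 5.** *Let $\to$ be a reflexive, transitive relation on the finite multisets of a set $\Omega$, compatible with addition. Extend functions on $\Omega$ additively. Suppose $d:\Omega\to[0,\infty)$ and $C\ge1$ satisfy $d(\mathbf y)\le Cd(\mathbf x)$ whenever $\mathbf x\to\mathbf y$. Then some $W$ with $d\le W\le Cd$ satisfies $W(\mathbf y)\le W(\mathbf x)$ whenever $\mathbf x\to\mathbf y$.*

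*Proof.* On the rational vector space with basis $\Omega$, the function $\rho(e)=Cd(e^+)-d(e^-)$ is sublinear. Suppose $\mathbf x\to\mathbf y$ and $e=\mathbf x-\mathbf y$. Write $\mathbf x=\mathbf c+e^+$ and $\mathbf y=\mathbf c+e^-$. Reusing $\mathbf c$ gives $\mathbf c+je^+\to\mathbf c+je^-$ for every $j$. Letting $j\to\infty$ in the hypothesis yields $\rho(e)\ge0$.

Apply (F3) to the cone generated by these differences. Evaluating $W\le\rho$ on basis vectors and their negatives gives $d\le W\le Cd$. ∎

**Theorem 2.** *Suppose Assumption 1 holds and the overshoot is bounded. Then there are strictly convex functions $s_\theta:Z_\theta\to\mathbb R$ such that, on every network, $z_i=h_{\theta_i}(\Phi(\boldsymbol\xi(0)))$ is the unique solution of*

$$\min\sum_is_{\theta_i}(z_i)\quad\text{subject to}\quad\sum_iz_i=\sum_ih_{\theta_i}(\xi_i(0)).\tag{17}$$

*If $k=0$, then $\sum_is_{\theta_i}(h_{\theta_i}(x_i(t)))$ is nonincreasing under every schedule.*

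*Proof.* We use the original coordinates. Inequality (4) passes to operations by taking limits. For each $p$, Lemma 5 gives a nonincreasing $W^p$ with

$$\|x-p\|^2\le W^p_\theta(x)\le C\|x-p\|^2.$$

By Lemma 2, $W_\theta^p\circ h_\theta^{-1}$ is convex. Take a dense sequence $(p_j)$ and put

$$s_\theta=\sum_j\frac{2^{-j}}{1+\|p_j\|^2}\,W_\theta^{p_j}\circ h_\theta^{-1}.$$

Suppose $x\ne x'$ and $h_\theta(q)$ is the midpoint of $h_\theta(x)$ and $h_\theta(x')$. For $p_j$ close enough to $q$, the bounds give $2W_\theta^{p_j}(q)<W_\theta^{p_j}(x)+W_\theta^{p_j}(x')$. Thus $s_\theta$ is strictly convex.

Operations do not increase the objective in (17), which proves the last assertion. By Lemma 1, merging all nodes takes every feasible point to the stated one. That point is therefore optimal, and it is unique by strict convexity. ∎

The Lagrange dual of (17) is problem (1) with $F_i(y)=s_{\theta_i}^*(y)-h_{\theta_i}(\xi_i(0))^\top y$, where $s^*$ denotes the convex conjugate.

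We also need an infinitesimal statement, for which a local bound is enough. We return to the coordinates in which $h_0$ is the identity.

**Lemma 6.** *Suppose Assumption 1 holds, and the protocol is irreducible or has locally bounded overshoot. Then for each $p$ there is $S>0$ such that $SH_\theta(p)>0$ for every $\theta$.*

*Proof.* In the irreducible case, take $S=\nabla^2W_0(p)$. By (16), $SH_\theta(p)=S\,\nabla^2f_\theta(u(p))\,S>0$.

Otherwise, fix finitely many types including $0$, and write $H_\theta=H_\theta(p)$. The derivative of a merge at $(p,\dots,p)$ replaces the vectors $v_i$ in the group by $(\sum H_{\theta_j})^{-1}\sum H_{\theta_j}v_j$. By (4), all products of these linear merges have squared norm at most some $C'$ independent of $N$.

Lemma 5 gives functions with $\|v\|^2\le W_\theta(v)\le C'\|v\|^2$ whose sum does not increase under linear merges. The proof of Lemma 2 applies with $h_\theta(v)=H_\theta v$. It shows that $W_\theta$ is convex and $\nabla^2W_\theta=H_\theta^\top\nabla^2W_0$.

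Let $S$ be the integral of $\nabla^2W_0$ over a ball about the origin. For a large ball, $S>0$, since otherwise $W_0$ would be affine on all lines in some direction. The matrix $H_\theta^\top S$ is symmetric, positive semidefinite, and nonsingular, so $SH_\theta>0$.

In particular, every $H_\theta$ has positive eigenvalues. Now choose the finite set so that its matrices span all the $H_\theta$. Then every $SH_\theta$ is symmetric, and the positivity of those eigenvalues makes it positive definite. ∎

## 7 Saddle-Point Problems

In this section, we show that enlarging the state does not remove the restriction to minimization. Fix $0<\varepsilon<1$ and $J=\operatorname{diag}(1,-1)$. Let $\mathcal T$ consist of the smooth $L:\mathbb R^2\to\mathbb R$ with $\|\nabla^2L-J\|\le\varepsilon$ everywhere.

These functions are strongly convex in the first variable and strongly concave in the second. Every convex combination $L$ of them has a unique critical point, its saddle point, because $y\mapsto y-J\nabla L(y)$ is a contraction.

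A protocol *solves the saddle-point problem* if there are initial states $\chi_L$ and a smooth output map $\pi:\mathbb R^n\to\mathbb R^2$ such that $\pi(\Phi(\chi_{L_1},\dots,\chi_{L_N}))$ is always the saddle point of $\sum_iL_i$. The nodes may thus agree on any finite amount of extra information, such as estimates of derivatives of the sum.

With $I$ in place of $J$, Example 1 solves the problem with $n=2$, $k=0$, and bounded overshoot. The sign change makes this impossible.

**Theorem 3.** *No protocol satisfying Assumption 1 solves the saddle-point problem in either of the following cases:*

*(a) $n=2$, $\pi$ is the identity, and $k$ is arbitrary;*

*(b) $n$, $k$, and $\pi$ are arbitrary, and the protocol is irreducible or has locally bounded overshoot.*

*Proof.* In case (a), the irreducibility argument in Corollary 1 applies unchanged. It uses only closure of $\mathcal T$ under adding linear functions, uniqueness and continuity of critical points, and an open set of possible Hessians. So suppose a protocol as in (b) exists. Lemma 6 then applies.

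*Step 1: a manifold of outcomes.* Put $g_L=h_L-h_L(\chi_L)$. For finitely supported real weights $\lambda$ on $\mathcal T$, let $g_\lambda$, $H_\lambda$, and $L_\lambda$ be the corresponding linear combinations. Call $\lambda$ *positive* if it is nonnegative and nonzero. By Lemma 6, $H_\lambda$ is then nonsingular. Moreover,

$$\lambda\text{ positive and }g_\lambda(p)=0\quad\Longrightarrow\quad\nabla L_\lambda(\pi(p))=0.\tag{18}$$

For rational weights this follows from Lemma 1. For real weights it follows by the implicit function theorem and approximation.

Among all positive $\lambda^0$ and zeros $p^0$ of $g_{\lambda^0}$, choose a pair maximizing $r=\dim\operatorname{span}\{g_L(p^0):L\in\mathcal T\}$. By (18), $r\ge1$. Choose types $L_1,\dots,L_r$ that give a basis, and let $\lambda(t)=\lambda^0+\sum_jt_j\delta_{L_j}$.

For $t$ in a small open cube $(0,t_0)^r$, let $p(t)$ be the zero of $g_{\lambda(t)}$ near $p^0$, and put $y(t)=\pi(p(t))$. Let $G(t)$ and $M(t)$ have columns $g_{L_j}(p(t))$ and $\nabla L_j(y(t))$, respectively. Let $K(t)=\nabla^2L_{\lambda(t)}(y(t))$, which is nonsingular and indefinite. Differentiating both equations in (18) gives

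$$Dp=-H_{\lambda(t)}^{-1}G,\qquad Dy=-K^{-1}M.\tag{19}$$

The columns of $G(t)$ are independent. By the maximality of $r$, they span all $g_L(p(t))$. Hence, for any real weights $\mu$, there is a smooth $\alpha(t)\in\mathbb R^r$ with

$$g_\mu(p(t))=G(t)\alpha(t),\qquad\nabla L_\mu(y(t))=M(t)\alpha(t).\tag{20}$$

To verify the second equation for $\mu=\delta_L$, apply (18) to $\lambda(t)+s(\delta_L-\sum_j\alpha_j(t)\delta_{L_j})$, which is positive for small $s>0$. The general case follows by linearity. Since gradients of types at a point fill $\mathbb R^2$, $M$ has rank two.

*Step 2: an integrability condition.* Consider the spaces $\mathcal S(p(t))$ defined in the proof of Theorem 1. Near a point where their dimension is minimal, that dimension is constant, so they form a smooth vector bundle. Choose a smooth section $S(t)$ through the matrix of Lemma 6. On a smaller open set of $t$,

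$$Q=-Dp^\top SG=Dp^\top SH_{\lambda(t)}Dp>0.$$

Differentiate the first equation in (20) and multiply by $-Dp^\top S$. The left side becomes $-Dp^\top SH_\mu Dp$, which is symmetric. Thus $Q\,D\alpha$ is symmetric up to a term linear in $\alpha$. For $\omega=Q\alpha$, it follows that

$$D\omega-D\omega^\top=B_t(\omega),\tag{21}$$

where $B_t$ is linear, smooth in $t$, and independent of $\mu$.

*Step 3: the contradiction.* Take orthogonal nonzero vectors $c,e\in\mathbb R^2$. For every compactly supported smooth $\psi:\mathbb R\to\mathbb R$, the function $\psi(e^\top y)$ is a multiple of a difference of two types. It therefore equals some $L_\mu$.

Define the vector field $v=Q^{-1}M^\top c$. By (20), $v^\top\omega=c^\top\nabla L_\mu=0$ identically. Differentiating this identity and using (21) gives

$$D\omega\,v=-Dv^\top\omega+B_t(\omega)v.$$

Along an integral curve of $v$, this is a linear ordinary differential equation for $\omega$ that does not depend on $\psi$. Hence the functions

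$$e\,\psi'(e^\top y)=MQ^{-1}\omega$$

span a space of dimension at most $r$ along the curve. Since $\psi$ is arbitrary, $e^\top y$ must be constant there. By (19),

$$0=e^\top Dy\,v=-e^\top K^{-1}(MQ^{-1}M^\top)c.$$

This holds for every orthogonal pair $c,e$, so $K^{-1}MQ^{-1}M^\top$ is a multiple of the identity. But $MQ^{-1}M^\top>0$, while $K$ is indefinite. This is a contradiction. ∎

Theorem 3 is consistent with known saddle-point methods for time-varying networks [22, 23]. Those use time-dependent stepsizes or parameters tuned to a connectivity bound, and so fall outside Definition 1.

## 8 Conclusion

We have shown that topology-independent consensus forces a convex optimization problem on every protocol that satisfies Assumption 1 and is irreducible or has bounded overshoot. Within this model, the conservation law of ZGS algorithms is necessary, and so is their Lyapunov inequality when there are no auxiliary states. Saddle-point problems admit no counterpart of these algorithms with bounded overshoot in any finite dimension. The results do not classify reducible protocols with unbounded overshoot. Nor do they cover nonsmooth consensus values, or adaptive protocols whose internal states have schedule-dependent limits.
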